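\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{How wide must a message-passing layer be\\ to distinguish all graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naming the isomorphism class of an $n$-node graph takes $\Theta(n^2)$ bits, as many as
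writing down the graph. This paper shows that embeddings used for \emph{deciding}
isomorphism can be polynomially smaller. Give every node $O(\sqrt n)$ random features of
$O(\log n)$ bits and sum them once over its neighbors. For any two graphs embedded
independently in this way, the embeddings determine with overwhelming probability whether
the graphs are isomorphic, and even the set of all isomorphisms. The square root is
optimal. Every one-layer aggregate-combine network needs $\Omega(\sqrt n)$ bits per node,
and on attributed graphs the construction is within a constant factor of the best linear
sketch. It follows that exact isomorphism of two unknown graphs can be decided after one
pass over a dynamic edge stream that retains $O(n^{3/2}\log n)$ bits. The results are
information-theoretic: the computation that compares two embeddings is unrestricted.
\end{abstract}

\section{Introduction}

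The expressive power of a graph neural network is usually measured by the pairs of graphs
it can tell apart. For message-passing neural networks (MPNN), one would like to know how
large a network of finite precision has to be before it tells apart all of them.

The cost is well understood for \emph{anonymous} networks, but their power is limited.
They are no stronger than the Weisfeiler--Leman test \cite{xu,morris}, each step of which
can be simulated with randomized messages of logarithmic size \cite{aamand,cui}.
Networks with \emph{identifiers or random features} overcome this limitation \cite{sato}
and become universal \cite{loukas-dw,vignac,abboud}. The universality proofs, however,
let the network recover its whole input. Little is guaranteed for smaller networks, and
there are negative results: when the random features take a bounded number of values,
some pairs of graphs need exponentially many independent evaluations \cite{nerem}.

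The starting point of this work is the analysis of Loukas \cite{loukas}, who showed that an
MPNN needs communication capacity $\Omega(n^2)$ for its nodes to determine the isomorphism
class of a connected graph. That bound rests on the number of classes, which is
$2^{(1/2-o(1))n^2}$, and extends to tests that check two invariant embeddings for equality.
It leaves open whether the question ``are these two graphs isomorphic?'' is itself that
expensive. Can an embedding discard almost all of a graph and still suffice to compare it
with an arbitrary second graph, of which almost everything has been discarded as well?

\subsection{Square-root width and its consequences}

The answer is affirmative, and the simplest message-passing layer achieves it. Let $A$ be
the adjacency matrix and let $X$ hold $O(\sqrt n)$ channels of random node features.
Section~\ref{sec:upper} shows that $(X,AX)$ determines the automorphism group of any graph
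with high probability. Two independently computed embeddings of this form therefore
determine all isomorphisms between two graphs. The depth is one, and no assumption is made
on degrees, diameter or connectivity. Section~\ref{sec:lower} proves that the exponent is
optimal for aggregate-combine layers and for linear sketches.
Section~\ref{sec:consequences} draws the consequences for streaming and communication.

To my knowledge, no sketch of $o(n^2)$ bits was known for exact isomorphism of two unknown
graphs. The closest results assume that one side of the comparison is known.
Levi and Medina \cite{levi} test a streamed graph against a known graph in $\tilde O(n)$
space, by comparing a fingerprint with those of all $n!$ renumberings of the known graph.
Amsel et al.\ \cite{amsel} learn a matrix from a known finite family $\mathcal F$ with
$\tilde O(\sqrt{\log|\mathcal F|})$ adaptive matrix-vector products. With both graphs
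unknown, the fingerprints of the renumberings are unavailable and the family of isomorphic
pairs has $2^{\Theta(n^2)}$ members, so neither method saves anything. Other related results
concern strings under cyclic shifts \cite{andoni}, or graphs promised to be isomorphic or
far from it \cite{fischer}. For contrast, detecting a triangle takes $\Omega(n/\log n)$
matrix-vector products of bounded precision \cite{sun}.

\section{Isomorphism testing with message-passing networks}

Graphs have $n$ nodes and are simple and undirected unless stated otherwise. The
neighborhood of node $v$ is $N(v)$. An \emph{attributed graph} is a symmetric matrix $A$
over a prime field $\F_p$, whose diagonal holds node attributes and whose other entries
hold edge attributes. Simple graphs are a special case. A permutation $\pi$ is identified
with the matrix given by $\pi e_v=e_{\pi(v)}$, and $\Aut(A)=\{\pi: A\pi=\pi A\}$.
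Logarithms are in base two.

\subsection{One-layer networks}

Each node $v$ receives a feature $x_v$. The features and the weights of the network may be
drawn from any distribution that does not depend on the edges. This covers unique
identifiers, random features, and features shared by the two graphs under comparison.
A \emph{one-layer network of bit-width $b$} computes
\[
 h_v=\textsc{Update}\big(x_v,\{\!\{\textsc{Message}(x_u):u\in N(v)\}\!\}\big)\in\{0,1\}^b
\]
and returns the embedding $g(G)=((x_v,h_v))_v$. The network is \emph{aggregate-combine}
\cite{xu} if $h_v$ is a function of the multiset of messages alone, as with sum, mean and
max aggregation. The subsequent combination of $h_v$ with $x_v$ needs no modeling, since
the embedding keeps both.

The \emph{linear layer of width $w$} draws the $x_v$ independently and uniformly from
$\F_p^w$ and sets $h_v=\sum_u A_{vu}x_u$. Its embedding is $(X,AX)$, where $X$ has rows
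$x_v$. Ordinary integer sums of features from $\{0,\dots,p-1\}$ serve equally well, because
they can be reduced modulo $p$ afterwards.

\subsection{Comparators and sketches}

\begin{definition}[Isomorphism test]
A network \emph{tests isomorphism with error $\varepsilon$} if there is a randomized
algorithm, called the \emph{comparator}, with the following property. For every pair of
graphs $G,G'$, given only $g(G)$ and $g(G')$, it decides whether $G\cong G'$ correctly with
probability at least $1-\varepsilon$.
\end{definition}

As in communication complexity, computation is free. Randomness, on the other hand, is
essential. A deterministic test must give different embeddings to non-isomorphic graphs,
so counting classes forces $b=\Omega(n)$.

A \emph{linear sketch of dimension $k$} is a random $\F_p$-linear map from pairs of
attributed graphs to $\F_p^k$, as in graph sketching \cite{agm}. Its comparator sees the map
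and its value. The linear layer gives a linear sketch of dimension $2nw$.

\section{Width bounds for testing isomorphism}

The main result determines the necessary bit-width up to one logarithmic factor.

\begin{theorem}\label{thm:main}
Let $n\ge5$ and let $p>2n$ be a prime.
\begin{enumerate}
\item A linear layer of width $O(\sqrt n)$, with independent features for the two graphs,
tests isomorphism of attributed graphs with error at most $p^{-4\sqrt n}$. With the same
error, the comparator outputs the set of all isomorphisms. For simple graphs one may take
$p\le4n$, giving bit-width $O(\sqrt n\log n)$.
\item Every one-layer aggregate-combine network that tests isomorphism of simple graphs
with error $1/3$ has bit-width $\Omega(\sqrt n)$.
\end{enumerate}
\end{theorem}

The guarantee holds for every pair, including strongly regular graphs and graphs that
differ in a few edges. The error is so small that $2^{\sqrt n}$ graphs can be embedded once,
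after which all pairwise comparisons are correct with high probability. There is no
conflict with \cite{loukas}: the comparator reads all nodes, and it never learns which class
either graph belongs to.

\paragraph{Node order.} For the decision it suffices to see each embedding as a multiset.
Listing the multiset in random order produces the embedding of a randomly renumbered copy
of the graph, with uniform features that are independent of the renumbering.

\medskip
The two parts of Theorem~\ref{thm:main} are treated in turn. Complete proofs are in
Appendices~\ref{app:proofs} and~\ref{app:lemmata}.

\subsection{Recovering the automorphism group}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:aut}
Let $n\ge10$, let $p>n$ be a prime, and put $s=4\lceil\sqrt n\rceil$. There is a randomized
decoder such that, for every symmetric $A\in\F_p^{n\times n}$ and a uniformly random
$X\in\F_p^{n\times420s}$, it outputs $\Aut(A)$ from $(X,AX)$ with probability at least
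$1-p^{-s}$.
\end{theorem}

To obtain the first part of Theorem~\ref{thm:main}, stack the two embeddings. The result is
the embedding of the disjoint union of $G$ and $G'$. A bijection $\phi$ is an isomorphism
from $G$ to $G'$ exactly when $\phi$ and $\phi^{-1}$ together form an automorphism of this
union.

The proof studies the \emph{defect} $D_\pi=A\pi-\pi A$. If $U$ and $V$ are blocks of $s$
columns of $X$, then
\begin{equation}\label{eq:test}
 U^\top D_\pi V=(AU)^\top\pi V-U^\top\pi(AV)
\end{equation}
can be computed for every $\pi$. A defect of rank above $s$ makes this matrix vanish with
probability $p^{-\Omega(s^2)}$, which permits a union bound over $n!$ permutations. The
difficulty lies with defects of low rank, which escape with probability $p^{-O(s)}$ when
the rank is constant. They can be very numerous. For a complete bipartite graph, all $n!$
defects have rank at most four.

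The key observation is that these troublesome permutations supply information. If $Ay$ is
known and $D_\pi y=0$, then $A(\pi y)=\pi(Ay)$ is a new matrix-vector product obtained at
no cost. The decoder guesses such products and checks them with Freivalds' test
\cite{freivalds}. (Using one sketch to simulate products that were never computed is also
the central idea of \cite{amsel}.) While the low-rank permutations act in many different
ways modulo the subspace on which $A$ is known, one fresh channel enlarges that subspace by
$s$ dimensions. This can happen at most $n/s$ times. Afterwards, the automorphisms are
confined to $p^{O(s)}$ explicit classes, which can be refined until each class consists
entirely of automorphisms or contains none. One test per class finishes the job.

\subsection{Optimality of the square root}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}\
\begin{enumerate}
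\item A one-layer aggregate-combine network that tests isomorphism of simple graphs with
error $1/3$ has bit-width $\Omega(\sqrt n)$.
\item An arbitrary one-layer network that does so has bit-width $\Omega(n^{1/3})$.
\item If $p=n^{O(1)}$ is an odd prime, a linear sketch that tests isomorphism of attributed
graphs with error $1/n$ has dimension $\Omega(n^{3/2})$.
\end{enumerate}
\end{theorem}

The first statement completes Theorem~\ref{thm:main}, and the third matches the linear
layer up to a constant factor. All three allow an arbitrary comparator with a one-bit
output, and none relies on a small cut in the graph.

The proof compares a random graph with a renumbered copy. By marking one node in each and
running the test, one learns much about the hidden renumbering. The two embeddings must
therefore share $\Omega(n)$ bits of information once the renumbering is given. For
aggregate-combine networks, hypercontractivity shows that they share only $O(b^2)$ bits
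beyond a smaller linear term. This use of hypercontractivity follows Gavinsky et al.\
\cite{gavinsky}.

\subsection{Consequences for streaming and communication}\label{sec:consequences}

\begin{corollary}
All isomorphisms between two $n$-node graphs, or all automorphisms of one, can be determined
with error $n^{-\Omega(\sqrt n)}$ from $O(n^{3/2}\log n)$ bits maintained in one pass over
a stream of edge insertions and deletions. If the edges are partitioned arbitrarily among
parties with shared randomness, it suffices that each sends $O(n^{3/2}\log n)$ bits to a
referee.
\end{corollary}

Indeed, one stores $X$ and $AX$, and each edge update changes two rows of $AX$. In the
second setting, each party multiplies its part of $A$ by $X$ and the referee adds the
results. The work space of the final decoding is not counted.

\section{Conclusion}

Deciding graph isomorphism requires polynomially less information than naming an
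isomorphism class. One layer with $O(\sqrt n)$ random channels retains enough for every
pair of graphs, and no aggregate-combine layer does better by more than a logarithmic
factor.

Several questions remain. The decoder is an exhaustive search and the constants were not
optimized, so an efficient comparator would be of interest. The lower bounds concern one
layer and linear sketches, and do not rule out savings from depth or interaction. For
nonlinear layers whose aggregation depends on the receiving node, the exponent is only
located between $1/3$ and $1/2$.

\section*{Broader Impact}

The results concern what an embedding contains, and do not show that training will extract
it. They also carry a caution. A randomized embedding far too small to reconstruct a graph
can still reveal that two datasets hold the same graph, and how their nodes correspond.

\appendix

\section{Deferred proofs}\label{app:proofs}

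\subsection{Proof of Theorem~\ref{thm:aut}}

Write $\F=\F_p$, $\ip xy=x^\top y$ and $r=16s$. The hypotheses give $s\ge16$,
$n\le s^2/16$ and $n+1\le p$. Split the $420s$ columns of $X$ into independent blocks:
\[
\begin{array}{c|ccccc}
\text{block} & U,\ V & Y & y_1,\dots,y_s & U',\ V' & R\\\hline
\text{columns} & s\text{ each} & 6s & 1\text{ each} & 57s\text{ each} & 297s
\end{array}
\]
A \emph{query} is a pair of vectors $(y,z)$, and its answer says whether $Ay=z$. Steps 1--5
assume that queries are answered correctly, and do not use $R$. Step 6 answers the queries
with $R$. A subspace is \emph{known} if the decoder holds a basis of it together with the
images of the basis under $A$.

\paragraph{Step 1: removing defects of high rank.}
Using \eqref{eq:test}, compute $P=\{\pi:U^\top D_\pi V=0\}$. This set contains $\Aut(A)$.

\begin{claim}\label{cl:rank}
Except with probability $p^{-2s}$, every $\pi\in P$ has $\rank D_\pi\le s$.
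\end{claim}
\begin{proof}
Fix $D$ of rank above $s$. The columns of $DV$ are independent and uniform in the image of
$D$. If $\rank DV\le s/2$, then some $s/2$ columns each lie in the span of their
predecessors, a space of dimension at most $s/2$. This has probability at most
$2^sp^{-s^2/4}$. If $\rank DV>s/2$, then $U^\top DV=0$ has probability at most $p^{-s^2/2}$.
As $n!\le p^{s^2/16}$, a union bound gives $2^{s+1}p^{-3s^2/16}\le p^{-2s}$.
\end{proof}

From now on, fix $U,V$ for which the conclusion of the claim holds.

\paragraph{Step 2: growing a known subspace.}
Call permutations $\pi,\sigma$ \emph{far modulo $W$} if the linear map
$x\mapsto(\pi-\sigma)x+W$ into $\F^n/W$ has rank above $4s$.

Start with $W=0$. In round $j$, scan $P$ in a fixed order and select each permutation that
is far modulo $W$ from all those selected before it in this round. Stop scanning when
$p^{3s}$ have been selected. If the scan ends with fewer, Step 2 ends. Otherwise, let
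$\mathcal F$ be the selected family and define
\[
 \nu(\xi)=\big|\{\pi\xi+W:\ \pi\in\mathcal F,\ D_\pi\xi=0\}\big|,\qquad
 B=\{\xi\in\F^n:\nu(\xi)\ge p^s\}.
\]

\begin{claim}\label{cl:dense}
The set $B$ has density at least $p^{-2s}$ in $\F^n$.
\end{claim}
\begin{proof}
The number $\nu(\xi)$ is at least the number of $\pi\in\mathcal F$ with $D_\pi\xi=0$, minus
the number of pairs of distinct $\pi,\sigma\in\mathcal F$ with $(\pi-\sigma)\xi\in W$. For
uniform $\xi$, each event of the first kind has probability at least $p^{-s}$, and each of
the second kind at most $p^{-4s}$. Hence
\[
 \E\,\nu\ \ge\ p^{3s}p^{-s}-\tfrac12p^{6s}p^{-4s}=\tfrac12p^{2s}.
\]
Since $\nu\le p^{3s}$, the density of $B$ is at least
$(\frac12p^{2s}-p^s)/p^{3s}\ge p^{-2s}$.
\end{proof}

For every $\alpha\in\F^{6s}$ the decoder knows $A\xi$ at $\xi=y_j+Y\alpha$. The query
$(\pi\xi,\pi A\xi)$ reveals whether $D_\pi\xi=0$. So $p^{9s}$ queries identify all $\alpha$
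with $y_j+Y\alpha\in B$. If there is none, the decoder aborts. Otherwise it picks one
uniformly, sets $\xi_j=y_j+Y\alpha$, and adds to $W$ all vectors $\pi\xi_j$ with
$\pi\in\mathcal F$ and $D_\pi\xi_j=0$. The subspace remains known. The new vectors occupy at
least $p^s$ cosets of the old $W$, so the dimension grows by at least $s$. At most
$n/s+1\le s$ rounds are therefore started, and the columns $y_j$ do not run out.

To bound the probability of aborting, observe that the set $B$ of round $j$ is determined by
$\xi_1,\dots,\xi_{j-1}$, while $y_j$ is fresh. Suppose $Y$ is uniform and independent of
$\xi_1,\dots,\xi_{j-1}$. By Claim~\ref{cl:dense} and Lemma~\ref{lem:steer}, up to an error
of $p^{-2s}$ in total variation, round $j$ does not abort and leaves $Y$ uniform and
independent of $\xi_1,\dots,\xi_j$. These errors add over the rounds, so the decoder aborts
with probability at most $sp^{-2s}$.

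Let $W_0$ be the final subspace and $\mathcal N$ the family selected in the last scan. Then
\begin{equation}\label{eq:net}
 |\mathcal N|<p^{3s},\quad\text{and each $\pi\in P$ is not far modulo $W_0$ from some
 $\sigma\in\mathcal N$.}
\end{equation}

\paragraph{Step 3: covering the automorphisms by templates.}
A \emph{template} is a triple $(\sigma,\sigma',S)$, where $\sigma,\sigma'\in\mathcal N$ and
$S$ is a set of at most $r$ nodes. There are at most $p^{6s}(n+1)^r\le p^{22s}$ templates.
For a given template, put
\[
 W_S=W_0+\spn\{e_v:v\in S\},\qquad c(v)=e_v+W_S,
\]
and give every node a \emph{source label} and a \emph{target label}:
\[
 \lambda(v)=\big(c(v),c(\sigma(v))\big),\qquad
 \lambda'(v)=\big(c(\sigma'(v)),c(v)\big).
\]
A permutation $\pi$ \emph{fits} the template if $\lambda'(\pi(v))=\lambda(v)$ for all $v$.
Templates that no permutation fits are discarded.

\begin{claim}\label{cl:fit}
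Every automorphism fits some template.
\end{claim}
\begin{proof}
If $\pi\in\Aut(A)$, then $\pi,\pi^{-1}\in P$. Choose $\sigma$ for $\pi$ and $\sigma'$ for
$\pi^{-1}$ by \eqref{eq:net}. Modulo $W_0$, the image of $\pi-\sigma$ is spanned by at most
$4s$ of the vectors $e_{\pi(v)}-e_{\sigma(v)}$, and these involve at most $8s$ nodes. The
same holds for $\pi^{-1}-\sigma'$. Let $S$ collect the at most $16s$ nodes involved. Then
$c(\pi(v))=c(\sigma(v))$ and $c(\pi^{-1}(v))=c(\sigma'(v))$ for all $v$. Applying the second
identity at $\pi(v)$ gives $\lambda'(\pi(v))=\lambda(v)$.
\end{proof}

For a template, let $Q_1,\dots,Q_k$ be the classes of nodes with equal source label, and let
$Q_i'$ be the nodes whose target label equals the source label of $Q_i$. Fitting means that
$\pi(Q_i)=Q_i'$ for all $i$. Define
\[
 C=\spn\{\one_{Q_i}:i\le k\},\qquad
 \Delta=\spn\{e_u-e_v: u,v\text{ lie in the same }Q_i\},
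\]
and define $C',\Delta'$ likewise from the $Q_i'$. A fitting permutation maps $\Delta$ onto
$\Delta'$. Every $|Q_i|$ is invertible in $\F$, because $p>n$. Also, $c$ is constant on each
$Q_i$ and on each $Q_i'$. Therefore
\begin{equation}\label{eq:split}
 \F^n=C\oplus\Delta=C'\oplus\Delta',\qquad
 \Delta,\Delta'\subseteq W_S,\qquad \dim(W_S/W_0)\le r.
\end{equation}

\paragraph{Step 4: closing the known subspace.}
Keep $W_0$ and the templates fixed, and continue to enlarge $W\supseteq W_0$. Call a vector
\emph{sparse} if it has at most $4r$ nonzero entries. There are at most
$(np)^{4r}\le p^{8r}$ sparse vectors.

In one \emph{sweep}, the decoder considers every template, every sparse
$x\in\Delta\cap W$ and every sparse $y\in\F^n$. It queries $(y,z)$ for all $z$ satisfying
\begin{equation}\label{eq:guess}
 \ip z{\one_{Q_i'}}=\ip{Ax}{\one_{Q_i}}\ \text{ for all }i,\qquad
 \ip z\omega=\ip y{A\omega}\ \text{ for all }\omega\in W_0.
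\end{equation}
The right-hand sides are available because $W$ is known. By \eqref{eq:split}, $C'+W_0$ has
codimension at most $r$, so \eqref{eq:guess} has at most $p^r$ solutions. A sweep thus makes
at most $p^{22s+17r}=p^{294s}$ queries. At its end, every $y$ that received a positive answer
is added to $W$. Sweeps are repeated until one leaves $W$ unchanged, which takes at most
$n+1\le p$ sweeps. From now on $W$ denotes the final subspace.

\begin{claim}\label{cl:closed}
If an automorphism $\pi$ fits a template, then $\pi(\Delta\cap W)\subseteq W$.
\end{claim}
\begin{proof}
Consider the linear map $\psi(x)=(x+W,\ \pi x+W)$ on $\Delta$. Both components lie in
$(W_S+W)/W$, so $\psi$ has rank at most $2r$. Let $x_0\in\Delta\cap W$. Since $\Delta$ is
spanned by differences $e_u-e_v$, some combination $x\in\Delta$ of at most $2r$ differences
has $\psi(x)=\psi(x_0)$. Then $x\in\Delta\cap W$, and both $x$ and $y=\pi x$ are sparse.

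The vector $z=Ay=\pi Ax$ satisfies \eqref{eq:guess}. The first equations hold because
$\pi\one_{Q_i}=\one_{Q_i'}$, and the second because $A$ is symmetric. So $(y,z)$ received a
positive answer in the last sweep, and $y\in W$. As $\pi x_0+W=y+W$, it follows that
$\pi x_0\in W$.
\end{proof}

\paragraph{Step 5: testing one permutation per class.}
Fix a template and put $K=\Delta\cap W$. Call $\pi$ a \emph{candidate} if it fits the
template, $\pi K\subseteq W$, and $A\pi x=\pi Ax$ for all $x\in K$. The decoder can list the
candidates, because $W$ is known. By Claim~\ref{cl:closed}, every automorphism that fits is a
candidate.

By \eqref{eq:split}, $K$ has codimension at most $r$ in $\Delta$. Hence $\Delta$ is spanned
by $K$ and at most $r$ differences. Let $J$ be the set of at most $2r$ nodes in those
differences, and let $L=C+\spn\{e_v:v\in J\}$. Then $\F^n=K+L$. Divide the candidates into
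\emph{classes} according to their restriction to $J$. Candidates in one class agree on $L$.

\begin{claim}\label{cl:pure}
If a class contains an automorphism, then all its members are automorphisms.
\end{claim}
\begin{proof}
Let $\pi_0$ be an automorphism and $\pi$ a member of its class. The bilinear form
\[
 \beta(x,y)=\ip{\pi x}{A\pi y}-\ip x{Ay}
\]
is symmetric. It vanishes when $y\in K$, since then $A\pi y=\pi Ay$. By symmetry it vanishes
when $x\in K$. It vanishes on $L\times L$, since $\pi=\pi_0$ on $L$. As $\F^n=K+L$, the form
is zero. This says that $\pi^\top A\pi=A$.
\end{proof}

Over all templates there are at most $p^{22s}n^{2r}\le p^{54s}$ classes. The decoder takes
the first member $\pi$ of each class and accepts the class if $U'^\top D_\pi V'=0$. It
outputs the union of the accepted classes. The classes do not depend on $U',V'$, and a
nonzero defect passes with probability at most $2p^{-57s}$. By
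Claims~\ref{cl:fit}--\ref{cl:pure}, the output is $\Aut(A)$ except with probability
$2p^{-3s}\le p^{-2s}$.

\paragraph{Step 6: answering the queries.}
Answer $(y,z)$ positively if $(AR)^\top y=R^\top z$, that is, if $R^\top(Ay-z)=0$. For a fixed
query, this is wrong with probability at most $p^{-297s}$. Fix all randomness other than $R$
and consider the run with correct answers. It asks a fixed list of at most
$sp^{9s}+p^{294s+1}\le p^{295s}$ queries. Except with probability $p^{-2s}$, the block $R$
answers the entire list correctly, in which case the actual run coincides with this run.

Steps 1, 2, 5 and 6 together fail with probability at most $(s+3)p^{-2s}\le p^{-s}$.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n$ be large, $m=\lfloor(n-1)/4\rfloor$ and $m^{2/3}\le\ell\le m$. The hard graphs have
\emph{row nodes} $r_i^{\alpha}$ and \emph{column nodes} $c_j^{\beta}$, where $i\le m$,
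$j\le\ell$ and $\alpha,\beta\in\{\pm1\}$. They also have a node $z$, and isolated nodes that
bring the total to $n$. For an $m\times\ell$ matrix $Z$ and a marked row $t$, define $G(Z,t)$
in one of two ways.
\begin{itemize}
\item \emph{Simple version}, for $Z$ with entries $\pm1$. Join $r_i^\alpha$ to $c_j^\beta$
when $\alpha\beta Z_{ij}=1$, and join $z$ to $r_t^+$.
\item \emph{Attributed version}, for $Z$ over $\F_p$. Give the pair $r_i^\alpha,c_j^\beta$ the
attribute $\alpha\beta Z_{ij}$. Give $r_t^+$ the attribute $2$ and the other row nodes the
attribute $1$. All remaining entries are zero.
\end{itemize}
Let $Z$ be uniform, and let $\sigma,\tau$ be independent uniform signed permutation matrices
of orders $m$ and $\ell$. Put $Z'=\sigma Z\tau^\top$, and write $\bar\sigma$ for the
permutation underlying $\sigma$. Then $G(Z,t)\cong G(Z',\bar\sigma(t))$, through whichever of
$(\sigma,\tau)$ and $(-\sigma,-\tau)$ maps $r_t^+$ to $r_{\bar\sigma(t)}^+$. Below, $H$ is
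entropy and $I$ is mutual information.

\begin{lemma}\label{lem:reduction}
Consider a test with error at most $\varepsilon\in[m^{-1/2},1/8]$, and let $\omega$ denote all
its randomness. Let $M$ be a function of $(Z,\omega)$ and $M'$ a function of $(Z',\omega)$.
If $(M,M',\omega)$ determines the answers of the test on all pairs $G(Z,t),G(Z',t')$, then
\[
 I(M;M'\mid\sigma,\tau,\omega)\ \ge\ m\Big(\tfrac12\log\tfrac1{8\varepsilon}-3\Big).
\]
\end{lemma}
\begin{proof}
With probability $1-o(1/m)$, the matrix $Z$ has two properties.
\begin{enumerate}
\item[(a)] Its rows and their negatives are $2m$ distinct vectors, and similarly for its
columns.
\item[(b)] Every pair of signed permutations with $\sigma_0Z\tau_0^\top=Z$ moves fewer than
$k=\lfloor\sqrt m\rfloor$ row indices.
\end{enumerate}
Property (a) fails with probability $O(m^22^{-\ell})$. For (b), a pair that moves at least $k$
rows permutes at least $k\ell$ positions of $Z$ without fixed points. If it fixes $Z$, one
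entry in each cycle determines the others, an event of probability at most $2^{-k\ell/2}$.
There are at most $(2m)^{2m}$ pairs, and $k\ell=\Omega(m^{7/6})$.

Under (a), any isomorphism $G(Z,t)\to G(Z,t')$ preserves the set of row nodes and the set of
column nodes. In the simple version, $z$ is the only node of degree one and the non-isolated
nodes form a connected bipartite graph. In the attributed version, the attributes identify the
row nodes and the column nodes are the other non-isolated nodes. Moreover, $r_i^-$ is the only
row node whose adjacency to the column nodes is opposite to that of $r_i^+$, and likewise for
columns. So the isomorphism comes from a pair of signed permutations that fixes $Z$ and sends
row $t$ to row $t'$.

The pairs fixing $Z$ form a group. By Burnside's lemma, its average element moves
$m-(\text{number of orbits})$ row indices, which is at least the size of any orbit minus one.
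Under (b), all orbits thus have size at most $\sqrt m$. Consequently, for each $t$, at most
$\sqrt m$ indices $t'$ satisfy $G(Z,t)\cong G(Z',t')$.

Let $\Lambda_t$ be the set of $t'$ for which the test accepts $G(Z,t),G(Z',t')$. It contains
$\bar\sigma(t)$ with probability at least $7/8$, and
$\E|\Lambda_t|\le\varepsilon m+\sqrt m+o(1)\le3\varepsilon m$. By Markov's inequality, with
probability at least $1/2$ both $\bar\sigma(t)\in\Lambda_t$ and $|\Lambda_t|\le8\varepsilon m$
hold. Conditioning on whether this happens gives
\[
 H(\bar\sigma(t)\mid\Lambda_t)\le1+\log m-\tfrac12\log\tfrac1{8\varepsilon}.
\]
Sum over $t$ and use $H(\bar\sigma)=\log m!\ge m\log m-2m$. This shows that
$I(\sigma,\tau;M,M'\mid\omega)$ is at least the claimed bound. Finally, given $\omega$, each of
$M$ and $M'$ alone is independent of $(\sigma,\tau)$. Therefore
\begin{align*}
 I(\sigma,\tau;M,M'\mid\omega)
 &\le H(M\mid\omega)+H(M'\mid\omega)-H(M,M'\mid\sigma,\tau,\omega)\\
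 &= I(M;M'\mid\sigma,\tau,\omega).\qedhere
\end{align*}
\end{proof}

\paragraph{Setup for networks.}
Use the simple version. A constant number of independent repetitions and a majority vote reduce
the error to $\varepsilon=2^{-23}$, at the cost of a constant factor in $b$. For parts 1 and 2
one may assume $b\le\sqrt\ell$, with $\ell$ as chosen below, since otherwise there is nothing
to prove.

Let $M$ record the value $h_v$ of every column node, and the values of every row node both with
and without the neighbor $z$. Define $M'$ in the same way from $Z'$. Together with $\omega$,
these determine the embeddings for all choices of marks. Each has at most
$4mb+2\ell b\le6mb$ bits. By Lemma~\ref{lem:reduction}, one can fix $\omega$ so that
\begin{equation}\label{eq:seven}
 I(M;M'\mid\sigma,\tau)\ge7m.
\end{equation}

\paragraph{Part 1.}
Take $\ell=m$. In an aggregate-combine network, $h_v$ is one fixed function of the set $N(v)$.
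So $M'$ is obtained by applying a single $4b$-bit function $f$ to every row of $Z'$ and a single
$2b$-bit function $f'$ to every column. Negating the argument of $f$ or $f'$ only rearranges its
output. Write $Z_{i\cdot}$ and $Z_{\cdot j}$ for the rows and columns of $Z$, both as column
vectors. Given $(\sigma,\tau)$, the variable $M'$ then carries the same information as
\[
 \mathsf R=\big(f(\tau Z_{i\cdot})\big)_{i\le m}\qquad\text{and}\qquad
 \mathsf C=\big(f'(\sigma Z_{\cdot j})\big)_{j\le m}.
\]
Crucially, $\mathsf R$ does not depend on $\sigma$. Apply Lemma~\ref{lem:compress} to the rows
with $M$, and then, for each fixed $\tau$, to the columns with $(M,\mathsf R)$:
\begin{align*}
 I(M;M'\mid\sigma,\tau)
 &\le I(M;\mathsf R\mid\tau)+I(M,\mathsf R;\mathsf C\mid\sigma,\tau)\\
 &\le\Big(3m+\frac{64\cdot4b\cdot6mb}{m}\Big)+\Big(3m+\frac{64\cdot2b\cdot10mb}{m}\Big)
 =6m+2816\,b^2.
\end{align*}
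With \eqref{eq:seven}, this gives $b=\Omega(\sqrt m)$.

\paragraph{Part 2.}
Take $\ell=\lceil m^{2/3}\rceil$. For fixed $\sigma$, the row part of $M'$ has the form
$(f_i(\tau Z_{i\cdot}))_i$ for some $4b$-bit functions $f_i$, so Lemma~\ref{lem:compress} still
applies to it. The column part has only $2\ell b$ bits. Hence
\[
 7m\le3m+\frac{64\cdot4b\cdot6mb}{\ell}+2\ell b,
\]
which forces $b=\Omega(m^{1/3})$.

\paragraph{Part 3.}
Use the attributed version with $\ell=m$. The matrix of $G(Z,t)$ is a linear function of $Z$
plus a diagonal that depends only on $t$. For fixed $\omega$, a sketch of dimension $k$ is thus
determined, for all marks, by at most $k$ linear functionals of $Z$ and at most $k$ of $Z'$. Let
$T,T'$ be the spaces spanned by these functionals, and $M,M'$ their values.

Given $\kappa=(\sigma,\tau)$, the functionals in $T'$ pull back to a space $\kappa^*T'$ of
functionals of $Z$. Since $Z$ is uniform, the mutual information of $M$ and $M'$ is
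$\dim(T\cap\kappa^*T')\log p$. The group of pairs $\kappa$ acts irreducibly on the
$m^2$-dimensional space of functionals. Indeed, as $p$ is odd, sign changes of one row and one
column isolate any single entry, and permutations move that entry anywhere. Lemmas
\ref{lem:reduction} and~\ref{lem:uncross}, with $\varepsilon=m^{-1/2}$, now give
$k^2\log p/m^2=\Omega(m\log m)$. As $\log p=O(\log m)$, it follows that $k=\Omega(m^{3/2})$.
\qed

\section{Helpful lemmata}\label{app:lemmata}

The first lemma is a form of the leftover hash lemma \cite{ill}.

\begin{lemma}\label{lem:steer}
Let $B\subseteq\F_p^n$ have density $\delta>0$, and let $Y\in\F_p^{n\times k}$ and
$y\in\F_p^n$ be independent and uniform. Choose $\alpha$ uniformly subject to
$\xi=y+Y\alpha\in B$, and set $\xi=\bot$ if this is impossible. Then $(Y,\xi)$ is within total
variation distance $(\delta p^k)^{-1/2}$ of the uniform distribution on
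$\F_p^{n\times k}\times B$.
\end{lemma}
\begin{proof}
Let $N(Y,y)$ count the admissible $\alpha$. The vectors $y+Y\alpha$ are uniform and pairwise
independent, so $N$ has mean $\mu=\delta p^k$ and variance at most $\mu$. Compare the procedure
with a uniformly random triple $(Y,y,\alpha)$ subject to $y+Y\alpha\in B$. For such a triple,
$(Y,\xi)$ has exactly the target distribution, $\alpha$ is uniform among the admissible values,
and $(Y,y)$ has density $N/\mu$ relative to uniform. The distance is therefore at most
$\E|N/\mu-1|\le\mu^{-1/2}$.
\end{proof}

In the next two lemmata, a \emph{density} is a nonnegative function on $\{\pm1\}^k$ of mean one,
and $\sigma$ is a uniform signed permutation matrix of order $k$. Write
$w_j(f)=\sum_{|S|=j}\hat f(S)^2$ for the Fourier weight of $f$ at level $j$. The
hypercontractive inequality \cite[Chapter~9]{odonnell} states that
$\sum_j\lambda^jw_j(f)\le\|f\|_{1+\lambda}^2$ for every real function $f$ and $0\le\lambda\le1$.

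\begin{lemma}\label{lem:overlap}
Let $k\ge5$, let $f\le2^a$ and $h\le2^c$ be densities, and put
$\rho(\sigma)=\E_y[f(y)h(\sigma y)]$ for uniform $y$. Then $\E\rho=1$ and
$\log\E\rho^2\le2+64ac/k$.
\end{lemma}
\begin{proof}
For each $y$ the vector $\sigma y$ is uniform, so $\E\rho=1$. By symmetry assume $a\le c$. If
$c\ge k/64$, then $\rho\le2^a$ gives $\log\E\rho^2\le a\le64ac/k$. So let $c<k/64$. Averaging
first over the signs and then over the permutation yields
\[
 \E\rho^2=\sum_{j=0}^kw_j(f)\,w_j(h)\Big/\binom kj .
\]
One has $\|f\|_{1+\lambda}^2\le4^{a\lambda}$. Taking $\lambda=j/\max(a,j)$ in the
hypercontractive inequality gives $w_j(f)\le(4\max(a,j)/j)^j$ for $j\ge1$, and similarly for
$h$. Since $\binom kj\ge(k/j)^j$, the term with index $1\le j\le c$ is at most
\[
 \Big(\frac{16c\max(a,j)}{jk}\Big)^j\le\frac{(16ac/k)^j}{j!}+4^{-j}.
\]
The terms with $0\le j\le c$ thus sum to at most $e^{16ac/k}+1/3$. So do those with $j\ge k-c$,
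because multiplying $f$ and $h$ by $y_1\cdots y_k$ reverses the levels and preserves all norms.
For the remaining $j$, put $j_0=\lfloor c\rfloor+1\le k/4$ and note that
$\binom kj\ge\binom k{j_0}\ge4^c$. These terms sum to at most
$\E[f^2]\,\E[h^2]/4^c\le1$. Altogether, $\E\rho^2\le4e^{16ac/k}$.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $k$ be sufficiently large and $b\le4\sqrt k$. Let $Z_1,\dots,Z_q$ be independent and uniform
in $\{\pm1\}^k$, let $M$ be a function of them, and let $\sigma$ be independent of them. For any
functions $f_i:\{\pm1\}^k\to\{0,1\}^b$,
\[
 I\big(M;\,f_1(\sigma Z_1),\dots,f_q(\sigma Z_q)\mid\sigma\big)\le3q+\frac{64\,b\,H(M)}{k}.
\]
\end{lemma}
\begin{proof}
First consider one uniform vector $y$ and a finite random variable $T$, with $(y,T)$
independent of $\sigma$. Let $O=f(\sigma y)$ for a $b$-bit function $f$. Let $\phi_t$ be the
density of $y$ given $T=t$, and put $a(t)=\log\max\phi_t$. Let $h_o$ be the density of the
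uniform distribution on $f^{-1}(o)$, so that $\log\max h_o=\log(1/\Pr[O=o])$. Given $\sigma$,
the ratio of the joint probability of $(t,o)$ to the product of its marginals is
$\rho_{t,o}=\E_y[\phi_t(y)h_o(\sigma y)]$. Since $\E_\sigma\rho_{t,o}=1$, Jensen's inequality
gives $\E_\sigma[\rho_{t,o}\log\rho_{t,o}]\le\log\E_\sigma\rho_{t,o}^2$. Lemma~\ref{lem:overlap}
and $H(O)\le b$ then imply
\begin{equation}\label{eq:max}
 I(T;O\mid\sigma)=\sum_{t,o}\Pr[T=t]\Pr[O=o]\,\E_\sigma[\rho_{t,o}\log\rho_{t,o}]
 \le2+\frac{64b}{k}\,\E\,a(T).
\end{equation}

To replace $\E\,a(T)$ by a mutual information, let
$J=\max(0,\lceil\log\phi_T(y)\rceil)$, which lies in $\{0,\dots,k\}$. Because
$x\log(1/x)\le1$ on $[0,1]$, one has $\E J\le I(T;y)+2$. Given $T=t$ and $J=j$, the density of
$y$ is at most $2^j/\Pr[J=j\mid T=t]$. Applying \eqref{eq:max} to $(T,J)$ therefore gives
\begin{equation}\label{eq:one}
 I(T;O\mid\sigma)\le2+\frac{64b}{k}\big(I(T;y)+2+\log(k+1)\big)
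 \le3+\frac{64b}{k}\,I(T;y).
\end{equation}

Now let $O_i=f_i(\sigma Z_i)$. Given $\sigma$, the earlier outputs $O_{<i}$ are functions of
$Z_{<i}$, so
\[
 I(M;O_i\mid O_{<i},\sigma)\le I(M,Z_{<i};O_i\mid\sigma).
\]
Apply \eqref{eq:one} with $T=(M,Z_{<i})$ and $y=Z_i$, and sum over $i$. By independence of the
$Z_i$, $\sum_iI(M,Z_{<i};Z_i)=\sum_iI(M;Z_i\mid Z_{<i})=H(M)$, which proves the claim.
\end{proof}

The last lemma is a standard uncrossing argument.

\begin{lemma}\label{lem:uncross}
Let a finite group act irreducibly on a vector space of dimension $d$ over any field. For
subspaces $T,T'$ and a uniform group element $\kappa$,
\[
 \E\dim(T\cap\kappa T')\le\frac{\dim T\cdot\dim T'}{d}.
\]
\end{lemma}
\begin{proof}
Fix $T'$ and set $\varphi(T)=\E\dim(T\cap\kappa T')-\dim T\dim T'/d$. The dimension formula for
sums of subspaces gives
$\varphi(T_1+T_2)+\varphi(T_1\cap T_2)\ge\varphi(T_1)+\varphi(T_2)$. Hence a sum of maximizers
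of $\varphi$ is a maximizer, and there is a unique largest maximizer. Since $\varphi$ is
invariant under the group, so is that subspace. By irreducibility it is zero or the whole
space, and $\varphi$ vanishes on both.
\end{proof}

\end{document}
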